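# Reinforcement Learning with Exact Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning (RL) with convex constraints asks for a mixed policy whose expected measurements lie in a target set. Known algorithms only approach this set, unless the constraints have slack that can be tightened, and equality constraints have none. We show that the error can be removed entirely with finitely many episodes. Our learners output one draw from a mixed policy that is exactly feasible. Suppose the problem stays feasible when the target moves by up to $\rho$. Then every $\epsilon$-accurate solver with failure probability $\delta$ can be made exact with $1+O(\epsilon/\rho+\delta)$ expected calls. With an inexact scalar-reward oracle, $O(1/\rho^2)$ expected calls and episodes suffice in every dimension, and both counts are optimal. Under a hard budget of $n$ episodes, the minimax violation is of order $n^{-1/2}e^{-\Theta(\rho^2n)}$. Finally, if a feasible randomized baseline is known, exactness can be guaranteed with no margin assumption and no assumption on the solver.

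## 1 Introduction

Many requirements on an agent are equalities. Two groups of users should receive the same expected service, a final state should have a prescribed distribution, or expected features should agree with those of an expert. Miryoosefi et al. (2019) placed such requirements in one framework: find a mixed policy whose expected measurement vector lies in a convex set. Their algorithm, ApproPO, calls a standard RL solver $T$ times. It reaches distance $O(T^{-1/2}+\epsilon_0+\epsilon_1)$ from the set, where $\epsilon_0$ is the solver's error and $\epsilon_1$ is the error in estimating measurements.

We give an algorithm, *exact policy optimization* (ExactPO), that removes all three terms (§3). Noisy data cannot determine the weights of a feasible mixture. However, executing a mixed policy requires only one draw from it. We arrange that the *law of the learner's output* is a feasible mixture. As in conformal prediction (Vovk et al., 2005), this guarantee averages over the training data. Conditional on those data, the usual approximate guarantees still hold, up to constants.

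Work following ApproPO established sample complexities polynomial in the inverse of the permitted violation (Brantley et al., 2020; Yu et al., 2021; Miryoosefi and Jin, 2022). For inequalities satisfying Slater's condition, tightening gives zero violation with high probability (Agarwal et al., 2021; Vaswani et al., 2022; Liu et al., 2026). Tightening is unavailable when the target has empty interior. Under regularity conditions, virtual queues give expected violation $O(1/n)$ (Neely, 2010). Conditional gradient methods converge geometrically to interior targets when evaluations are noiseless (Guélat and Marcotte, 1986).

Our methods are closest to work on Bernoulli factories, which simulate new coins exactly from coins of unknown bias (Keane and O'Brien, 1994; Nacu and Peres, 2005). Dughmi et al. (2017) used them to remove sampling error from reductions in mechanism design. Niazadeh et al. (2021) sample a vertex of a known polytope whose expectation equals an unknown vector of biases. Paes Leme and Niazadeh (2026) do this efficiently for interior points, using exact membership and decomposition oracles. In RL the achievable set is itself unknown, its points are seen only through noise, and the solver can fail.

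We contribute: (1) a reduction that makes any approximate solver exact at constant or vanishing overhead in solver calls; (2) an exact, dimension-free reduction to scalar-reward RL; (3) exactness in every finite-horizon environment in which a given randomized baseline is feasible; and (4) matching lower bounds for the reduction to scalar-reward RL (§4).

## 2 Setup and preliminaries: Defining exact feasibility

An unknown Markov decision process (MDP) assigns to each policy $\pi$ a long-term measurement $\bar z(\pi)\in\mathbb R^d$. A *rollout* of $\pi$ is a fresh episode returning a vector $Z$ with
$$\mathbb E Z=\bar z(\pi),\qquad \|Z\|\le B .$$
Norms are Euclidean unless marked otherwise. With a finite horizon, $Z$ is the sum of the observed measurements. With discount $\gamma$, we stop at step $i$ with probability $(1-\gamma)\gamma^i$ and return the last measurement divided by $1-\gamma$.

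A mixed policy $\mu$ is a distribution over policies, and $\bar z(\mu)=\mathbb E_{\pi\sim\mu}\bar z(\pi)$. Let $\mathcal K$ be the convex set of measurements of mixed policies. The target $\mathcal C$ is closed and convex, and we can compute the projection $\Gamma_{\mathcal C}$ onto it.

A learner is **exact** in an environment if it halts almost surely and its output $\pi$ satisfies
$$\mathbb E\,\bar z(\pi)\in\mathcal C. \tag{1}$$
Equivalently, the law of $\pi$ solves the feasibility problem of Miryoosefi et al. (2019).

The problem has **margin** $\rho$ if
$$\mathcal K\cap(\mathcal C+v)\ne\emptyset\qquad\text{whenever }\|v\|\le\rho. \tag{2}$$
This is the regularity condition of Robinson (1976). We take $\rho\le B$, decreasing $\rho$ if necessary. Slater's condition implies a positive margin. So does an equality constraint whose target is interior to $\mathcal K$. Known linear relations among the measurements should first be eliminated by a change of coordinates.

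Targets defined by an expert also fit this setup: subtract an independent demonstration from every rollout, double $B$, and take $\mathcal C=\{0\}$.

We count rollouts and oracle calls, and assume real arithmetic and measurable procedures. The letters $c,C$ denote positive absolute constants whose values may change.

## 3 Approach, algorithm, and analysis

A natural plan is to measure a solver's error and ask a second call to cancel it. The second call leaves a new error, and so on. We call the error awaiting cancellation a *debt*. Debts play the role of continuation payoffs in repeated games (Abreu et al., 1990).

There are two obstacles. First, the corrections must have nonnegative weights, so the signed combinations used in unbiased estimation (Rhee and Glynn, 2015) cannot be executed. Second, a debt shrinks only in expectation. A run of bad samples can make it too large for any policy to cancel, and discarding such runs creates bias.

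We stop each trial before its debt becomes large, and weight its policy by the time for which it ran. Wald's identity keeps the accounting exact. We then replace the debt by a random vector of the original size with twice the debt's mean. Each correction therefore needs only half the weight of the preceding one, and the errors telescope to zero.

### 3.1 Concentration and exact simulation

We use two published results. By Pinelis (1994, Theorem 3.5), independent rollouts of a fixed policy satisfy
$$\Pr\Big(\max_{t\le T}\Big\|\sum_{i\le t}(Z_i-\bar z(\pi))\Big\|\ge\epsilon T\Big)\le 2e^{-\epsilon^2T/(8B^2)}. \tag{3}$$

Call a random count $N$ *light* if $\Pr(N>n)\le Ce^{-cn}$ for all $n$. Nacu and Peres (2005, Theorem 1) give an algorithm that simulates a coin of bias $2p$ from a light number of tosses of a coin of unknown bias $p\in[0,1/4]$. The constants do not depend on $p$.

Lightness is preserved under composition. Suppose there are $N$ stages, $N$ is light, and each stage's cost $X_i$ is light conditional on the past. Put $X_i=0$ for $i>N$, and choose $t>0$ with $\mathbb E[e^{tX_i}\mid\text{past}]\le e$. Then $\Pr(\sum_iX_i>n)\le\Pr(N>m)+e^{m-tn}$, and we take $m=\lfloor tn/2\rfloor$. Repeated doubling therefore gives:

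**Lemma 3.1.** *For $L\in\{8,32\}$, a coin of bias $Lp$ can be simulated from a light number of tosses of a coin of unknown bias $p\le1/(2L)$.*

### 3.2 Algorithm and main result

ExactPO accesses an approximate algorithm through the following interface.

> **Approximate solver:** $\mathrm{Solve}(v)$. Given $\|v\|\le\sigma$, return a possibly mixed policy $\pi$ such that $\mathrm{dist}(\bar z(\pi),\mathcal C+v)\le\epsilon$ with probability at least $1-\delta$. Each call starts afresh, so the law of its answer depends only on $v$ and the environment.

Set
$$T=\lceil 8B^2\epsilon^{-2}\ln(2/\delta)\rceil,\qquad \beta=64\epsilon/\sigma .$$

**Algorithm 1: ExactPO**

$\mathrm{Trial}(v,h)$:

1. Let $\pi\leftarrow\mathrm{Solve}(v)$. Average $T$ rollouts of $\pi$ to obtain $\hat z$, and put $x=\Gamma_{\mathcal C}(\hat z-v)$.
2. Put $q_0=v$. Using fresh rollouts of $\pi$, update $q_t=q_{t-1}-(Z_t-x)/T$.
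3. Stop at the first time $\tau$ at which $\|q_\tau\|>3h/2$ or $\tau=T$.
4. Return $\pi$, the point $x$, the weight $\alpha=\tau/T$, and the debt $q=q_\tau$.

$\mathrm{Propose}(v,h)$:

1. Obtain a debt $q$ from $\mathrm{Trial}(v,h)$, and draw $U$ uniformly from $[0,1]$.
2. If $U<1/32$, return $0$. Otherwise, if $U<1/32+\|q\|/(4h)$, return $\sigma q/\|q\|$. Otherwise fail.

$\mathrm{Next}(v,h)$:

1. Let $p$ be the unknown probability that $\mathrm{Propose}(v,h)$ does not fail. Use independent proposals and Lemma 3.1 to toss a coin of bias $8p$.
2. On tails, return $0$. On heads, repeat $\mathrm{Propose}(v,h)$ until it succeeds, and return its value.

Main loop:

1. Put $v=0$ and $h=64\epsilon$.
2. With probability $\beta/(1+\beta)$, do the following. Set $v\leftarrow\mathrm{Next}(0,h)$ and then $h\leftarrow\sigma$. While a fresh fair coin shows heads, set $v\leftarrow\mathrm{Next}(v,\sigma)$.
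3. Run $\mathrm{Trial}(v,h)$. With probability $\alpha$, output its policy. Otherwise return to step 1.

Our main result is proved in Appendix A.

**Theorem 3.2.** *Assume $\epsilon\le\min\{B,\sigma/64\}$ and $\delta\le1/100$. Then:*

*(a) ExactPO is exact.*

*(b) The law of its output $\pi$ is within total variation $\beta+3\delta$ of the law of $\mathrm{Solve}(0)$. Moreover, for every nonnegative function $f$,*
$$\mathbb E f(\pi)\le\frac1{1-3\delta}\sup_{\|v\|\le\sigma}\mathbb E f(\mathrm{Solve}(v)).$$

*(c) The number $N$ of solver calls is light, and $\mathbb EN\le1+C(\beta+\delta)$. At most $2TN$ additional rollouts are used.*

Part (b) transfers the solver's other guarantees, including its reward. It also controls the error conditional on training. With $\sigma=64\epsilon$, the returned policy has measurements within $65\epsilon$ of $\mathcal C$ with probability at least $1-2\delta$.

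We next build a solver from standard RL, following the game-playing approach of ApproPO.

> **Best-response oracle.** Given a unit vector $\lambda$, return a policy $\pi$ with $\mathbb E[\lambda\cdot\bar z(\pi)]\le\inf_{z\in\mathcal K}\lambda\cdot z+\epsilon_0$. The oracle may be randomized, and each call starts afresh.

This is RL with the scalar reward $-\lambda\cdot z$. Its accuracy is required only in expectation.

**Theorem 3.3.** *Suppose the problem has a known margin $\rho>\epsilon_0$. There is an exact learner that outputs one of the policies returned by the oracle. Its total number $M$ of oracle calls and rollouts satisfies*
$$\Pr(M>n)\le C\exp\big(-c(\rho-\epsilon_0)^2n/B^2\big).$$
*In particular, $\mathbb EM=O(B^2/(\rho-\epsilon_0)^2)$.*

The proof is in Appendix B. The bound does not depend on the dimension, the number of states, or the number of policies.

For example, suppose $\mathcal K$ contains the ball of radius $\rho$ around an expert's measurements and $\epsilon_0\le\rho/2$. Then $O(B^2/\rho^2)$ expected demonstrations suffice to match the expert's expected return exactly, for all rewards linear in the measurements at once.

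We can also count the cost of exploration. Consider horizon $H$, per-step measurements in the unit ball, and per-step rewards in $[-1,1]$. For feasible problems, Miryoosefi and Jin (2022) give algorithms whose constraint distance and reward suboptimality are both at most $\epsilon$ with probability $1-\delta$. They use
$$m(\epsilon)=\tilde O\big(\min\{d,S\}H^4SA/\epsilon^2+H^3S^2A/\epsilon\big)$$
episodes with $S$ states and $A$ actions. In linear MDPs of feature dimension $d_{\rm lin}$, they use $m(\epsilon)=\tilde O(d_{\rm lin}^3H^6/\epsilon^2)$ episodes.

**Corollary 3.4.** *In either setting, given a known margin $\rho$, exact feasibility requires at most $\tilde O(m(\rho))$ expected episodes. For $0<\xi\le H$, exact feasibility with expected reward within $\xi$ of the constrained optimum requires at most $\tilde O(m(\xi\rho/H))$.*

*Proof.* Apply Theorem 3.2 with $B=H$ and $\sigma=\rho$. For the first claim, take $\epsilon=\rho/64$ and $\delta=1/100$. For the second, part (b) bounds the reward loss by $\epsilon+2H(64\epsilon/\rho+4\delta)$. Take $\delta=\xi/(400H)$ and $\epsilon=\rho\delta$. ∎

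### 3.3 Removing the margin assumption

So far, exactness relies on a promised margin and on the accuracy of the solver. Both promises can be dropped when a suitable baseline is available.

Suppose episodes have at most $H$ steps. Let $\pi_{\rm b}$ be a known policy that always gives each action probability at least $p_{\min}>0$. We require only $\bar z(\pi_{\rm b})\in\mathcal C$. This is automatic for constraints relative to the baseline, such as keeping some measurements unchanged and not decreasing the others. These are handled by subtracting a baseline rollout, as in §2.

The learner receives $2d+1$ arbitrary policies $\pi_u$, indexed by $u\in\{0,\pm\rho e_1,\dots,\pm\rho e_d\}$, whose action probabilities it can evaluate. Think of $\pi_0$ as the policy we hope to deploy, and of $\pi_u$ as the result of training toward $\mathcal C+u$. Here $\rho$ is only a guess. The output may be history-dependent.

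**Theorem 3.5.** *Let $0<\rho\le B$, $0<\epsilon\le\rho/(128\sqrt d)$ and $0<\delta\le1/100$. There is a learner with the following properties.*

*(a) It is exact in every environment with $\bar z(\pi_{\rm b})\in\mathcal C$, whatever the policies $\pi_u$ are.*

*(b) In every environment, its expected number of rollouts is*
$$O\Big(\frac{B^2d\log(2d)}{\epsilon^2}\Big(H\log\frac1{p_{\min}}+\log\frac1\delta\Big)\Big).$$

*(c) If $\mathrm{dist}(\bar z(\pi_u),\mathcal C+u)\le\epsilon$ for all $u$, it outputs $\pi_0$ with probability at least $1-128\sqrt d\,\epsilon/\rho-5\delta$.*

In high-confidence policy improvement (Thomas et al., 2015), the parameter $\delta$ enters the safety guarantee. Here the guarantee (1) has no such term, and $\delta$ affects only cost and performance. The inputs may come from any heuristic and may be tuned on earlier data.

The proof, in Appendix C, interleaves ExactPO with increasingly precise tests of the solver. A policy is sometimes released although a later test would have failed. We cancel these releases by occasionally playing a reflection of the policy through the baseline. The reflection has an effect exponentially small in $H$, so the main difficulty is to amplify the relevant rare event at polynomial cost.

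## 4 Lower bounds

In this section $B=1$, and the learner has rollouts and an error-free best-response oracle. Proofs are in Appendix D.

Let $\mathcal E_n(\rho)$ be the minimax value of $\mathrm{dist}(\mathbb E\bar z(\pi),\mathcal C)$ over problems with margin $\rho$, for learners that always use at most $n$ rollouts.

**Theorem 4.1.** *For $n\ge1$ and $0\le\rho\le1/4$,*
$$\frac{c}{\sqrt n}\,e^{-C\rho^2n}\le\mathcal E_n(\rho)\le\frac{C}{\sqrt n}\,e^{-c\rho^2n}.$$
*The upper bound uses at most $n$ oracle calls. The lower bound allows unlimited calls and holds with $d=1$.*

Thus the familiar square-root rate is optimal up to $n\approx1/\rho^2$, after which the optimal rate is exponential. Exactness requires an unbounded stopping time.

**Theorem 4.2.** *Let $0<\rho\le1/16$.*

*(a) A learner that is exact on all problems with margin $\rho$ needs $\Omega(1/\rho^2)$ expected rollouts on some problem with $d=1$.*

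*(b) If it can execute and output only mixtures of oracle answers, it also needs $\Omega(1/\rho^2)$ expected oracle calls on some problem with noiseless measurements.*

*(c) No learner is exact on all problems with an unspecified positive margin. Moreover, there is a family with positive margins and a known deterministic feasible baseline on which every exact learner always returns that baseline.*

Parts (a) and (b) match Theorem 3.3 when $\epsilon_0\le\rho/2$. Part (c) explains why Theorem 3.3 needs a known margin and why Theorem 3.5 needs a randomized baseline.

## 5 Conclusion

The feasibility problem for RL with convex constraints can be solved exactly from noisy episodes and an inexact solver. Given a margin, its expected cost is at most that of a constant number of approximate solutions and evaluations at the scale of that margin. Given a feasible randomized baseline, exactness holds without trusting the margin or the solver.

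These guarantees concern the deployed policy and average over training. They do not constrain the training episodes. The constants inherited from the Bernoulli factory are large, and we have not attempted a practical implementation.

## References

- Abreu, D., Pearce, D., and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*.
- Agarwal, M., Bai, Q., and Aggarwal, V. (2021). Concave utility reinforcement learning with zero-constraint violations. arXiv:2109.05439.
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*.
- Brantley, K., et al. (2020). Constrained episodic reinforcement learning in concave-convex and knapsack settings. *NeurIPS*.
- Dughmi, S., Hartline, J., Kleinberg, R., and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.
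- Guélat, J. and Marcotte, P. (1986). Some comments on Wolfe's "away step". *Mathematical Programming*.
- Keane, M. and O'Brien, G. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*.
- Liu, C., Li, Y., and Yang, L. F. (2026). Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076.
- Miryoosefi, S., Brantley, K., Daumé III, H., Dudík, M., and Schapire, R. (2019). Reinforcement learning with convex constraints. arXiv:1906.09323.
- Miryoosefi, S. and Jin, C. (2022). A simple reward-free approach to constrained reinforcement learning. *ICML*; arXiv:2107.05216.
- Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*.
- Neely, M. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.
- Niazadeh, R., Paes Leme, R., and Schneider, J. (2021). Combinatorial Bernoulli factories: Matchings, flows and other polytopes. *STOC*.
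- Paes Leme, R. and Niazadeh, R. (2026). Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*.
- Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*.
- Robinson, S. (1976). Regularity and stability for convex multivalued functions. *Mathematics of Operations Research*.
- Thomas, P., Theocharous, G., and Ghavamzadeh, M. (2015). High confidence policy improvement. *ICML*.
- Vaswani, S., Yang, L. F., and Szepesvári, C. (2022). Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*.
- von Stengel, B. (1996). Efficient computation of behavior strategies. *Games and Economic Behavior*.
- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
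- Yu, T., Tian, Y., Zhang, J., and Sra, S. (2021). Provably efficient algorithms for multi-objective competitive RL. arXiv:2102.03192.

## A Proof of Theorem 3.2

Every call in Algorithm 1 has $\|v\|\le h$ and $64\epsilon\le h\le\sigma$.

**Lemma A.1.** *For such $v$ and $h$, a trial satisfies*
$$\mathbb E[\alpha(\bar z(\pi)-x)]=v-\mathbb Eq,\qquad \mathbb E\|q\|\le h/8,\qquad \Pr(\alpha=1)\ge1-3\delta .$$

*Proof.* We first bound $q$ surely. The solver succeeds with positive probability, so some point of norm at most $B$ is within $\epsilon$ of $\mathcal C+v$. Hence $\|\hat z-v-x\|\le2B+\epsilon$ and
$$\|Z_t-x\|\le4B+\epsilon+h\le5B+h.$$
In particular, $x$ is bounded. Since $T\ge8B/\epsilon\ge8$, each update moves the debt by at most $5\epsilon/8+h/8\le h/2$. The stopping rule gives $\|q\|\le2h$.

Conditional on $(\pi,x)$, the fresh rollouts are independent with mean $\bar z(\pi)$, and $\tau$ is a bounded stopping time. Wald's identity gives
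$$\mathbb E[q\mid\pi,x]=v-\mathbb E[\alpha\mid\pi,x]\,(\bar z(\pi)-x),$$
which proves the first claim.

For the other claims, imagine that all $T$ fresh rollouts are drawn in advance. By (3), with probability at least $1-3\delta$ three events hold: the solver succeeds, $\|\hat z-\bar z(\pi)\|\le\epsilon$, and every centered partial sum of the fresh rollouts has norm at most $\epsilon T$. The definition of $x$ always gives
$$\|\bar z(\pi)-v-x\|\le2\|\hat z-\bar z(\pi)\|+\mathrm{dist}(\bar z(\pi),\mathcal C+v), \tag{4}$$
and on these events the right side is at most $3\epsilon$. Now
$$q_t=\Big(1-\frac tT\Big)v-\frac tT\big(\bar z(\pi)-v-x\big)-\frac1T\sum_{i\le t}\big(Z_i-\bar z(\pi)\big),$$
so $\|q_t\|\le(1-t/T)h+4\epsilon<3h/2$. Thus $\tau=T$ and $\|q\|\le4\epsilon\le h/16$ on these events. Finally, $\mathbb E\|q\|\le h/16+6\delta h\le h/8$. ∎

**Lemma A.2.** *$\mathrm{Next}(v,h)$ uses a light number of trials and returns a vector of norm at most $\sigma$. Its mean is $(2\sigma/h)\,\mathbb Eq$, where $q$ is the debt of $\mathrm{Trial}(v,h)$.*

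*Proof.* Since $\|q\|\le2h$, the thresholds in $\mathrm{Propose}$ are less than one. By Lemma A.1,
$$p=\frac1{32}+\frac{\mathbb E\|q\|}{4h}\in\Big[\frac1{32},\frac1{16}\Big].$$
The upper bound permits Lemma 3.1. The lower bound makes the wait for a successful proposal light. Conditional on success, a proposal has mean $\sigma\,\mathbb Eq/(4hp)$. Multiplying by $8p$ proves the claim. ∎

We now prove the theorem. Call one pass through the main loop an *attempt*. Attempts are independent and identically distributed, and each is accepted with probability at least $1-3\delta$.

**Part (a).** Let $g(v,h)=\mathbb E[\alpha(\bar z(\pi)-x)]$ for $\mathrm{Trial}(v,h)$. The two lemmas give
$$g(v,h)=v-\frac{h}{2\sigma}\,\mathbb E\,\mathrm{Next}(v,h).$$
Define $V_0=\mathrm{Next}(0,64\epsilon)$ and $V_{k+1}=\mathrm{Next}(V_k,\sigma)$, and write $\bar v_k=\mathbb EV_k$. Then
$$g(0,64\epsilon)=-\tfrac\beta2\bar v_0,\qquad \mathbb E\,g(V_k,\sigma)=\bar v_k-\tfrac12\bar v_{k+1}.$$
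If step 2 is taken, it ends at $V_k$ with probability $2^{-k-1}$, independently of this chain. Therefore the final trial of an attempt satisfies
$$\mathbb E\big[\mathbf 1\{\text{accept}\}(\bar z(\pi)-x)\big]
=\frac{\beta}{1+\beta}\Big[-\frac{\bar v_0}2+\sum_{k\ge0}2^{-k-1}\Big(\bar v_k-\frac{\bar v_{k+1}}2\Big)\Big]=0.$$
The series telescopes because $\|\bar v_k\|\le\sigma$.

The accepted pair $(\pi,x)$ has the law of an attempt's final pair conditional on acceptance. Hence
$$\mathbb E\,\bar z(\pi)=\mathbb Ex. \tag{5}$$
Since $x$ is bounded and lies in the closed convex set $\mathcal C$, its mean lies in $\mathcal C$.

**Part (b).** With probability at least $1-\beta-3\delta$, the first attempt skips step 2 and is accepted. The output is then the answer to its single call to $\mathrm{Solve}(0)$. This coupling proves the total variation bound.

Given the input $v$ of an attempt's final trial, its policy has the law of $\mathrm{Solve}(v)$. Conditioning on acceptance multiplies a nonnegative expectation by at most $(1-3\delta)^{-1}$. This proves the second bound. The same argument applies to nonnegative functions of $(\pi,x)$.

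**Part (c).** Each trial makes one solver call and at most $2T$ rollouts. The number of attempts, the length of the inner loop, and the cost of $\mathrm{Next}$ are all light. By composition, $N$ is light. An attempt uses at most $1+C\beta$ trials in expectation, so Wald's identity gives $\mathbb EN\le(1+C\beta)/(1-3\delta)$. ∎

## B Proof of Theorem 3.3

Put $\sigma=\rho-\epsilon_0$. We implement the solver by the strategy of Blackwell (1956).

**Lemma B.1.** *For $\|v\|\le\sigma$, using $n$ oracle calls and $n$ rollouts, one can find a mixture $\bar\mu$ of oracle answers with*
$$\mathbb E\,\mathrm{dist}(\bar z(\bar\mu),\mathcal C+v)^2\le25B^2/n .$$
*This also holds when $\sigma=0$.*

*Proof.* Write $\mathcal C'=\mathcal C+v$. For a unit vector $\lambda$, apply (2) to $v-\epsilon_0\lambda$. It gives $y\in\mathcal C'$ with $y-\epsilon_0\lambda\in\mathcal K$. The oracle's answer consequently satisfies
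$$\mathbb E[\lambda\cdot\bar z(\pi)]\le\lambda\cdot y\le\sup_{y'\in\mathcal C'}\lambda\cdot y'. \tag{6}$$

Let $\hat z_t$ be the average of the first $t$ rollouts, with $\hat z_0=0$. Put $y_t=\Gamma_{\mathcal C'}(\hat z_t)$ and $D_t=t\|\hat z_t-y_t\|$. Query the unit vector $\lambda_t$ in the direction of $\hat z_t-y_t$, choosing it arbitrarily if this difference vanishes. Roll out the answer once to obtain $Z_{t+1}$. Then
$$D_{t+1}^2\le D_t^2+2D_t\,\lambda_t\cdot(Z_{t+1}-y_t)+\|Z_{t+1}-y_t\|^2 .$$
If $D_t>0$, the point $y_t$ maximizes $\lambda_t\cdot y'$ over $\mathcal C'$. By (6), the middle term has nonpositive conditional mean. Since $\mathcal C'$ meets $\mathcal K$, we have $\|\hat z_t-y_t\|\le2B$, and the last term is at most $16B^2$. Thus $\mathbb E\,\mathrm{dist}(\hat z_n,\mathcal C')^2\le16B^2/n$.

Let $\bar\mu$ be uniform over the $n$ answers. Orthogonality of martingale differences gives $\mathbb E\|\hat z_n-\bar z(\bar\mu)\|^2\le B^2/n$. The triangle inequality in $L^2$ finishes the proof. ∎

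Take $\epsilon=\sigma/64$, $\delta=1/100$ and $n=\lceil2500B^2/\epsilon^2\rceil$. By Markov's inequality, Lemma B.1 supplies an approximate solver with these parameters. Run ExactPO and draw one policy from the mixture it returns. Each trial costs $O(B^2/\sigma^2)$ calls and rollouts, so Theorem 3.2(a) and (c) give the result. ∎

## C Proof of Theorem 3.5

### C.1 A solver and a reflection

Define the unknown defect
$$\Delta=\frac1\epsilon\max_u\mathrm{dist}(\bar z(\pi_u),\mathcal C+u).$$
For $\|v\|\le\sigma:=\rho/\sqrt d$, let $\mathrm{Solve}(v)$ be the mixture with weight $|v_i|/\rho$ on $\pi_{\mathrm{sign}(v_i)\rho e_i}$ for each $i$, and the remaining weight $1-\|v\|_1/\rho$ on $\pi_0$. These weights average the indices $u$ to $v$. By convexity, the mixture's measurement is within $\Delta\epsilon$ of $\mathcal C+v$.

Let $\mathsf S$ denote ExactPO with this solver and parameters $(2\epsilon,\delta,\sigma)$. It can be run in any environment. Let $N\in\{1,2,\dots,\infty\}$ be its number of trials. If $\Delta<2$, Theorem 3.2 shows that $\mathsf S$ is exact and $N$ is light.

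Put $\kappa=p_{\min}^H/2$. For every possibly mixed policy $\pi$, we construct a policy $\pi^-$ with
$$\bar z(\pi^-)-\bar z(\pi_{\rm b})=-\frac\kappa{1-\kappa}\big(\bar z(\pi)-\bar z(\pi_{\rm b})\big) \tag{7}$$
in every environment.

We use the sequence form (von Stengel, 1996). For a history, let $w_\pi$ be the product of the probabilities that $\pi$ assigns to the actions in it, averaged over components if $\pi$ is mixed. Define
$$w^-=\frac{w_{\pi_{\rm b}}-\kappa w_\pi}{1-\kappa}.$$
This is positive, because $w_{\pi_{\rm b}}\ge2\kappa$ and $w_\pi\le1$. It equals one on the empty history. Summing it over the last action gives its value on the preceding history. Successive ratios of $w^-$ therefore define a policy $\pi^-$ with weight $w^-$. A trajectory's probability is its weight times a factor independent of the policy, which proves (7).

### C.2 Tests and their rare failures

Let $\ell_j=2-1/j$ and $n_0=B^2d\log(2d)/\epsilon^2$. *Check $j$* estimates $\Delta$ within $1/(3j(j+1))$ with probability at least $63/64$. It passes if the estimate is at most $(\ell_j+\ell_{j+1})/2$. By (3) and a union bound over $u$, it needs $O(j^4n_0)$ rollouts. Its probability $a_j$ of passing satisfies
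$$a_j\ge\tfrac{63}{64}\ \text{ if }\Delta\le\ell_j,\qquad a_j\le\tfrac1{64}\ \text{ if }\Delta\ge\ell_{j+1}.$$
Considering the cases $\Delta\le\ell_j$ and $\Delta>\ell_j$, we obtain in every environment
$$b_j:=a_{j-1}(1-a_j)\le\tfrac1{64}\qquad(j\ge2). \tag{8}$$

Put $m_j=j+2+\lceil\log_2(1/(\kappa\delta))\rceil$. *Test $j$* repeats check $j$ until it has seen $m_j$ passes or $m_j$ failures, and passes in the first case. Its probability $t_j$ of passing satisfies
$$t_j=a_j^{m_j}G_{m_j}(1-a_j),\qquad 1-t_j=(1-a_j)^{m_j}G_{m_j}(a_j), \tag{9}$$
where
$$G_m(y)=\sum_{i=0}^{m-1}\binom{m-1+i}{i}y^i,\qquad G_m(1)=\binom{2m-1}{m-1}\le4^m .$$

Let $J$ be the index of the first failure in an independent sequence of tests $1,2,\dots$, with $J=\infty$ if all pass. Equation (9) has two consequences.

- If $\Delta\ge2$, then $t_j\le16^{-m_j}$ for all $j$. Hence $J$ is light and almost surely finite.
- If $\Delta\le1$, then $\Pr(J<\infty)\le\sum_j16^{-m_j}\le\delta$.

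**Lemma C.1.** *In every environment and for every $j\ge2$, the number*
$$r_j=\frac{(1-\delta)(1-\kappa)2^{j-1}}{\kappa\delta}\Pr(J=j)$$
*is at most one. A coin of bias $r_j$ can be simulated with $O(j^5m_jn_0)$ expected rollouts.*

*Proof.* Write $m=m_{j-1}$, so that $m_j=m+1$. By (9),
$$2^{m-2}\Pr(J=j)=\Big(\prod_{i\le j-2}t_i\Big)(32b_j)^m(1-a_j)\,\frac{G_m(1-a_{j-1})}{4^m}\,\frac{G_{m+1}(a_j)}{4^{m+1}} .$$
We simulate an independent coin for every factor and take their conjunction.

The factors $t_i$ and $1-a_j$ come directly from tests and checks. Two checks give a coin of bias $b_j$. By (8) and Lemma 3.1, a coin of bias $32b_j$ then costs $O(1)$ checks in expectation, and we toss $m$ of them.

Each normalized polynomial has nonnegative coefficients with sum at most one. To simulate it, choose degree $i$ with probability equal to its coefficient, and return tails with the remaining probability. If $i$ is chosen, require $i$ heads from the underlying coin.

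Finally, $2^{m-2}\ge2^{j-1}/(\kappa\delta)$. One further coin of known bias reduces the product to $r_j$. Adding the costs proves the bound. ∎

### C.3 The learner

**Algorithm 2: ExactPO with a baseline**

1. With probability $1-\delta$, take the *main branch*. Run $\mathsf S$, performing an independent test $k$ before its $k$th trial. If a test fails, stop and output $\pi_{\rm b}$. If $\mathsf S$ halts first, output its policy.
2. Otherwise take the *cancelling branch*. Draw $j\ge2$ with probability $2^{1-j}$ and toss a coin of bias $r_j$. On heads, run $\mathsf S$ for at most $j-1$ trials, and output $\pi^-$ if it halts with $\pi$. In all other cases output $\pi_{\rm b}$.

**Part (a).** For the output $\pi$ of an uninterrupted run of $\mathsf S$, put
$$y_k=\mathbb E\big[(\bar z(\pi)-\bar z(\pi_{\rm b}))\mathbf 1\{N=k\}\big].$$
These vectors satisfy $\sum_k\|y_k\|\le2B$, so the sums below may be rearranged.

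Relative to the baseline, the main branch contributes
$$(1-\delta)\sum_k\Pr(J>k)\,y_k$$
to the expected measurement. By (7), the cancelling branch contributes
$$-\frac{\kappa}{1-\kappa}\sum_{j\ge2}\delta2^{1-j}r_j\sum_{k<j}y_k=-(1-\delta)\sum_k\Pr(k<J<\infty)\,y_k .$$
With $\phi=(1-\delta)\Pr(J=\infty)$, the output therefore has expected measurement
$$\bar z(\pi_{\rm b})+\phi\sum_ky_k .$$
If $\Delta\ge2$, then $\phi=0$ and this equals $\bar z(\pi_{\rm b})\in\mathcal C$. If $\Delta<2$, exactness of $\mathsf S$ gives $\bar z(\pi_{\rm b})+\sum_ky_k\in\mathcal C$, and convexity applies. Termination follows from part (b).

**Part (b).** In every environment, $\min\{N,J\}$ is light. The main branch reaches stage $k$ only if $\min\{N,J\}\ge k$, and that stage costs $O(k^4m_kn_0)$ rollouts, including its trial. Conditional on $j$, the cancelling branch costs $O(j^5m_jn_0)$ in expectation. Both sums are $O(n_0\log(1/(\kappa\delta)))$, which is the stated bound.

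**Part (c).** Here $\Delta\le1$. The main branch is chosen with probability $1-\delta$, and all tests pass with probability at least $1-\delta$. Since $\mathrm{Solve}(0)=\pi_0$, Theorem 3.2(b) shows that $\mathsf S$ outputs $\pi_0$ with probability at least $1-128\sqrt d\,\epsilon/\rho-3\delta$. A union bound completes the proof. ∎

## D Proofs of Theorems 4.1 and 4.2

### D.1 The upper bound in Theorem 4.1

The case $n=1$ is trivial. For $n\ge2$, apply Lemma B.1 with $v=0$ for $\lfloor n/2\rfloor$ rounds to obtain a fallback $\bar\mu$. If $\rho=0$, output it.

Otherwise, run the learner of Theorem 3.3 with the remaining budget, and output $\bar\mu$ if the budget is exhausted. Couple this with an unlimited run, whose accepted mixture and point are $(\pi,x)$. The event $F$ of exhausting the budget is independent of $\bar\mu$, and $\Pr(F)\le Ce^{-c\rho^2n}$.

Every trial has $\mathbb E\|\bar z(\pi)-x\|^2\le C\rho^2$, by (4), Lemma B.1 and $\|v\|\le\rho$. The proof of Theorem 3.2(b) gives the same bound for the accepted pair.

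Compare the output's expected measurement with the point
$$\mathbb E[x\mathbf 1_{F^c}]+\Pr(F)\,\mathbb E\,\Gamma_{\mathcal C}(\bar z(\bar\mu))\in\mathcal C .$$
By (5), their difference is
$$-\mathbb E[(\bar z(\pi)-x)\mathbf 1_F]+\Pr(F)\,\mathbb E\big[\bar z(\bar\mu)-\Gamma_{\mathcal C}(\bar z(\bar\mu))\big].$$
By Cauchy–Schwarz, its norm is at most $C\rho\sqrt{\Pr(F)}+C\Pr(F)/\sqrt n$. Absorbing the factor $\rho\sqrt n$ into the exponential proves the bound. ∎

### D.2 The lower bound in Theorem 4.1, and Theorem 4.2(a)

Fix $0<r\le1/4$. Consider one-step problems with two actions and $\mathcal C=\{0\}$. Action 1 returns a random sign with mean $\theta\in[r,3r]$. Action 2 returns $-r$. Every such problem has margin $r$, and the oracle's answers do not depend on $\theta$.

We may give a learner with budget $n$ all $n$ independent signs in advance. Its overall probability of choosing action 1 then has the form
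$$w(\theta)=\sum_{y\in\{\pm1\}^n}\varphi(y)\prod_{i=1}^n\frac{1+y_i\theta}2,\qquad 0\le\varphi\le1 .$$
For complex $\theta$, this polynomial satisfies
$$|w(\theta)|\le\Big(\frac{|1+\theta|+|1-\theta|}2\Big)^n\le(1+|\theta|^2)^{n/2}\le e^{n|\theta|^2/2}.$$
The expected measurement is the polynomial $g(\theta)=w(\theta)(\theta+r)-r$. In particular, $g(-r)=-r$.

Substitute $\theta=2r+r(\zeta+\zeta^{-1})/2$, and put $R=3+2\sqrt2$. The circle $|\zeta|=1$ maps onto $[r,3r]$, and $\zeta=-R$ maps to $-r$. On $|\zeta|=R^2$ we have $|\theta|\le19r$, so $|g|\le21re^{181nr^2}$. Hadamard's three-circles theorem, at radii $1,R,R^2$, gives
$$\max_{\theta\in[r,3r]}|g(\theta)|\ge\frac{r^2}{21re^{181nr^2}}=\frac r{21}e^{-181nr^2}. \tag{10}$$
Taking $r=\max\{\rho,1/(4\sqrt n)\}$ proves the lower bound in Theorem 4.1.

Now take $r=\rho$ and consider an exact learner using $N$ rollouts. Truncate it after $n$ rollouts, with an arbitrary default output. The truncated learner has $|g(\theta)|\le4\rho\Pr_\theta(N>n)$. Apply (10) with $n=\lfloor1/(181\rho^2)\rfloor$. Some $\theta$ has $\Pr_\theta(N>n)\ge1/(84e)$, and hence
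$$\mathbb E_\theta N\ge\frac{n+1}{84e}=\Omega(1/\rho^2).\qquad∎$$

### D.3 Proof of Theorem 4.2(b)

Let $k=\lceil1/\rho^2\rceil$. Draw a uniformly random orthonormal family $u_1,\dots,u_k$ in $\mathbb R^d$, with $d$ sufficiently large, and put $U=\sum_iu_i$. The actions are pairs $(i,y)$ with $\|y\|\le2\rho$. Action $(i,y)$ has deterministic measurement $u_i/2+y$, and $\mathcal C=\{0\}$.

The achievable set contains the ball of radius $2\rho$ around $U/(2k)$. This center has norm at most $\rho/2$, so the problem has margin $\rho$.

On a unit query $\lambda$, the oracle returns $(i,-2\rho\lambda)$, where $i$ minimizes $\lambda\cdot u_i$. We reveal both $i$ and $u_i$, so rollouts add no information. By sampling from its final mixture, we may assume that the learner outputs the answer $(I,-2\rho\Lambda)$ to one of its $N$ queries. For each family, exactness says that $u_I/2-2\rho\Lambda$ has mean zero. Taking inner products with $U$ and averaging gives
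$$\mathbb E[\Lambda\cdot U]=\frac1{4\rho}. \tag{11}$$

We claim that, with probability at least $1-1/\sqrt k$, each of the first $k$ queries satisfies $|\lambda_t\cdot u_j|\le1/k$ for every index $j$ not returned earlier.

To see this, fix the learner's random bits and a sequence of indices $i_1,\dots,i_{t-1}$. Feeding these indices and their vectors to the learner determines a unit query depending only on $u_{i_1},\dots,u_{i_{t-1}}$. If no query is made, use a fixed unit vector. Conditional on those vectors, any other $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. Its squared inner product with the query thus has mean at most $1/(d-k)$. Apply Markov's inequality and take a union bound over $t$, $j$ and the index sequences. Their number depends only on $k$, so the claim holds for large $d$.

On this event, $\lambda_t\cdot U\le\sqrt{t-1}+1$ for $t\le k$. We also always have $\Lambda\cdot U\le\sqrt k$, which covers both $N>k$ and the exceptional event. By (11),
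$$\frac1{4\rho}\le\mathbb E\sqrt N+2 .$$
Since $\rho\le1/16$, Jensen's inequality gives $\mathbb EN\ge1/(64\rho^2)$. Some fixed orthonormal family satisfies the same bound. ∎

### D.4 Proof of Theorem 4.2(c)

Let action 1 return a random sign with mean $\theta\in(0,1/2]$, and let action 2 return $-1/2$. Optionally add a baseline action returning $0$. With $\mathcal C=\{0\}$, each problem has positive margin, and the oracle's answers do not depend on $\theta$.

Suppose a learner is exact on this family. We may assume that it outputs a single action. Its output probabilities satisfy
$$\Pr\nolimits_\theta(\text{action 2})=2\theta\,\Pr\nolimits_\theta(\text{action 1})\le2\theta. \tag{12}$$

Suppose action 2 has positive probability at some $\theta_0$. Then, for some finite $n$, the learner outputs action 2 within $n$ rollouts with probability $a>0$ at $\theta_0$. Changing the parameter within $(0,1/2]$ multiplies the probability of each sign by at least $1/2$. Thus action 2 has probability at least $2^{-n}a$ for every $\theta$. This contradicts (12) as $\theta\to0$.

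Action 2 therefore has probability zero throughout the family, and by (12) so does action 1. Without the baseline action no exact learner exists. With it, every exact learner returns the baseline almost surely. ∎
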